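# A Short Proof of Almost-Optimality for Distributed Multi-Robot Assignment of Unit-Duration Tasks with Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short, self-contained analysis of the distributed auction of Luo, Chakraborty and Sycara for assigning unit-duration tasks with deadlines to robots with budgets $N_i$. Their main theorem says that, on a feasible instance, the assignment reached at termination is within $\varepsilon\sum_i N_i$ of optimal. We derive it from one inequality that is valid throughout the auction, with arbitrary ties and outdated prices. The same inequality gives termination and an explicit iteration bound, provided that the robots keep communicating and no robot drops a task on which it is the highest bidder. The original termination proof also relies on this last property. A five-task example shows that the printed bidding rule can violate it and run forever, and we prove that a one-line amendment enforces it.**

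## I. INTRODUCTION

Robots that unload cargo or clear debris must finish each job on time, have limited energy, and may have no central planner. Luo, Chakraborty and Sycara [1] model this situation by the following problem, called *DiMAP*: *Tasks take one time unit each and may carry deadlines. Robot $r_i$ can execute up to $N_i$ tasks, one after another, and earns $a_{ij}$ for task $j$. Give every task to one robot so that no deadline is missed and the total payoff is as large as possible.*

They propose an auction with a parameter $\varepsilon>0$, in which robots exchange prices only with their neighbors. Their main result [1, Theorem 3] is that the assignment at termination is within $\varepsilon\sum_iN_i$ of optimal.

We prove this result in full by a simpler route, based on two observations. First, the runner-up values that a robot computes form one nonincreasing sequence indexed by deadline, and this sequence certifies its bid directly. We never have to show that the robot selects a best set of tasks, or that a runner-up is a best replacement. Second, adding up these certificates gives

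$$\text{sum of current bids}-\text{sum of prices}\ \le\ \text{current payoff}-\text{optimal payoff}+\varepsilon\sum_iN_i .$$

At termination the left side is zero, which is the main theorem. If highest bidders never drop their tasks, the left side is always the sum of the losing bids. Losing bids are then bounded, so the bidding must stop.

The condition on dropping tasks is needed only for termination. Section V shows that it cannot be omitted there.

## II. RELATED WORK

The auction method, and the cancellation of prices behind its error bound, are due to Bertsekas [4]. Asynchronous bidding is analyzed in [5]. Prices are spread by maximum consensus in [6], [7], and we follow [6] in resolving equal bids by robot index.

The closest work is [1]. Its optimality proof asserts that the selected set is best before a bid and almost best afterwards, and then passes through a dual problem. Its termination proof is a separate argument, which classifies the tasks whose prices diverge and counts robot capacities. The problem is treated again in [2], [3]. We have not examined the proofs in those two texts, and our remarks on the pseudocode concern [1] only.

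The two assertions in [1] can be justified with matroid theory. One shows that the selection is a maximum-weight base, identifies each runner-up as a best exchange, and invokes the theorem that local optimality implies global optimality. Recent analyses of other auctions for matroid intersection [8], [9] use such exchange and optimality theorems. Here these three steps are replaced by Lemma 1 and a summation by parts, and the separate study of diverging prices disappears.

Several ingredients have precedents. Summation by parts over nested constraints is the device behind Edmonds' certificate for the greedy algorithm [10]. Our bound on losing bids is analogous to Gabow and Tarjan's bound on the dual variables of unmatched vertices [11]. The amendment in Section IV-B comes from the Kelso–Crawford auction [12], in which a bidder pays no increment on items it already has. Lemma 3 is a form of their gross substitutes property (see also [8, Lemma 2.2]). No result from these papers is assumed below.

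## III. PROBLEM FORMULATION

There are robots $r_1,\dots,r_{n_r}$ with positive integer budgets $N_i$ and real payoffs $a_{ij}$. Put $n=\sum_iN_i$. Throughout, we assume that the instance is feasible.

As in [1], we add virtual tasks, with no deadline and one common payoff, until there are exactly $n$ tasks. They fill the unused budgets and shift the payoff of every feasible assignment by the same constant. It therefore suffices to treat the enlarged instance.

Deadlines $d_j$ are positive integers. Let $D$ be the largest one ($D=0$ if there is none), and write $d_j=D+1$ for a task without a deadline. Let $T_k=\{j:d_j\le k\}$. For a given robot $r_i$, put
$$c_k=\min(k,N_i)\quad(0\le k\le D),\qquad c_{D+1}=N_i .$$
A *bundle* for $r_i$ is a task set $I$ with
$$|I|=N_i,\qquad |I\cap T_k|\le c_k\quad\text{for all }k. \tag{1}$$
These are the sets of $N_i$ tasks that $r_i$ can finish on time, by working in order of deadline.

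A feasible assignment is a partition of the tasks into bundles, one for each robot. We fix an optimal assignment $(J_i^*)$ and denote its payoff by $A^*$.

## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

### A. Basic Concepts of the Auction

For each task $j$, robot $r_i$ stores a *record*, consisting of a local price $p^i_j$ and the index of the robot that offered it. Records start at $(0,0)$ and are compared lexicographically. At each of its turns, a robot first replaces each record by the largest of its own and those received from its neighbors. Messages may be delayed, so simultaneous turns can be listed in any order.

The most recent bidding iteration of $r_i$ leaves it with a task set $J_i$ and *standing bids* $b_{ij}$ for $j\in J_i$. The robot *holds* $j\in J_i$ as long as its own record for $j$ is $(b_{ij},i)$. It performs a bidding iteration at its first turn, and afterwards at those turns at which it does not hold all of $J_i$.

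The *price* of task $j$ is $p_j=\max_i p_j^i$. A standing bid *wins* if $(b_{ij},i)$ is the largest record for $j$ in the whole network, and *loses* otherwise. A robot holds every task on which its bid wins. The auction has *terminated* when every robot has bid and all standing bids win. As in the proofs of [1], this is a global condition, and we do not discuss its local detection.

### B. The Bidding Iteration

Algorithm 1 without the bracketed instructions is the bidding rule of [1], which we call the *printed rule*. With them, it is the *rebate rule*.

---

**Algorithm 1** Bidding iteration of robot $r_i$

1. Set $v_j=a_{ij}-p^i_j$ for every task $j$. [Add $\varepsilon$ to $v_j$ if $r_i$ holds $j$.]
2. Start with $J=\emptyset$. At *stage* $k=1,\dots,D+1$, add to $J$ the tasks with $d_j=k$. If now $|J|>c_k$, keep $c_k$ tasks of largest value $v_j$ and discard the others. Break ties arbitrarily [but prefer held tasks].
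3. For each $k$, let the *threshold* $\lambda_k$ be the largest value discarded at stages $k,\dots,D+1$. If those stages discard nothing, let $\lambda_k=\min_jv_j$.
4. Set $J_i=J$. For each $j\in J_i$, bid
$$b_{ij}=a_{ij}-\lambda_{d_j}+\varepsilon \tag{2}$$
and store the record $(b_{ij},i)$.

---

The threshold $\lambda_{d_j}$ is the value of the runner-up called $J^{\triangle}(j)$ in [1], so (2) is the bid prescribed there. By definition, $\lambda_1\ge\dots\ge\lambda_{D+1}$.

We have fixed three details that the pseudocode of [1] leaves open: equal bids, a missing runner-up, and the fact that a robot holding all its tasks does not bid again. Without the last convention, prices under the printed rule would rise at every turn and never settle.

### C. Performance Analysis

We treat soundness, completeness and optimality in turn. Statements apply to both rules unless one is named. The main theorem, Theorem 2, uses only Lemmas 1 and 2 and their corollary.

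**Lemma 1:** In every bidding iteration of $r_i$:

(a) $v_j\ge\lambda_{d_j}$ for $j\in J_i$, and $v_j\le\lambda_{d_j}$ for $j\notin J_i$;

(b) if $\lambda_k>\lambda_{k+1}$, then $|J_i\cap T_k|=c_k$;

(c) $J_i$ is a bundle.

*Proof:* (a) A task $j\in J_i$ is kept at every stage from $d_j$ on, so its value is at least every value discarded at those stages. A task $j\notin J_i$ is itself discarded at one of those stages.

(b) A task of value $\lambda_k$ must be discarded at stage $k$. That stage therefore keeps $c_k$ tasks, each of value at least $\lambda_k>\lambda_{k+1}$. By the definition of $\lambda_{k+1}$, none of them is discarded later.

(c) The inequalities in (1) hold by construction. Let $k$ be the last stage that discards a task, or $0$ if none does. Then $J_i$ consists of $c_k$ tasks of $T_k$ and all tasks outside $T_k$, so it is at least as large as the bundle $J_i^*$. Hence $|J_i|=N_i$. ■

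Part (c) gives soundness. At termination the bundles $J_i$ are disjoint, because only one bid on a task can win. Their sizes add up to $n$, so they form a feasible assignment.

Part (a) and (2) show that a new bid is at least the previous local price, and exceeds it by at least $\varepsilon$ if the task was not held. Thus records never decrease, and every bid is at least $\varepsilon$.

The next lemma is the "almost happy" condition of [1], stated for bundles.

**Lemma 2:** At any time after its first bidding iteration, $r_i$ satisfies
$$\sum_{j\in I}(a_{ij}-p^i_j)\le\sum_{j\in J_i}(a_{ij}-b_{ij})+N_i\varepsilon\qquad\text{for every bundle } I.$$

*Proof:* Let $\lambda$ be the thresholds of its most recent iteration. Since local prices never decrease,
$$a_{ij}-p^i_j\le\lambda_{d_j}\qquad\text{for every task }j. \tag{3}$$
This follows from (2) if $j\in J_i$, and from Lemma 1(a) otherwise. For any bundle $I$, summation by parts gives
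$$\sum_{j\in I}\lambda_{d_j}=N_i\lambda_{D+1}+\sum_{k=1}^{D}(\lambda_k-\lambda_{k+1})\,|I\cap T_k| .$$
By Lemma 1(b) and (c), every term on the right is maximized over bundles by $I=J_i$. Therefore
$$\sum_{j\in I}(a_{ij}-p^i_j)\le\sum_{j\in I}\lambda_{d_j}\le\sum_{j\in J_i}\lambda_{d_j}=\sum_{j\in J_i}(a_{ij}-b_{ij}+\varepsilon).\qquad■$$

In the next statement, a robot that has not yet bid is counted as having $J_i=J_i^*$ and $b_{ij}=0$. Write $A=\sum_i\sum_{j\in J_i}a_{ij}$, whether or not the sets $J_i$ overlap.

**Corollary 1:** At all times,
$$\sum_i\sum_{j\in J_i}b_{ij}-\sum_jp_j\ \le\ A-A^*+n\varepsilon. \tag{4}$$

*Proof:* Every robot satisfies
$$\sum_{j\in J_i^*}(a_{ij}-p_j)\le\sum_{j\in J_i}(a_{ij}-b_{ij})+N_i\varepsilon .$$
If it has bid, this follows from Lemma 2 and $p_j\ge p^i_j$. Otherwise it follows from $p_j\ge0$. Sum over $i$, using that the sets $J_i^*$ partition the tasks. ■

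We turn to completeness. A run is *fair* if every robot keeps taking turns, and every record eventually reaches every robot or is superseded there. This is the case on a connected network in which robots keep taking turns and sending their records, and messages are eventually delivered.

A run is *retentive* if no robot ever removes from $J_i$ a task on which its bid wins. This is the property, stated as observation (a) before Theorem 1 of [1], that an assigned task stays assigned. Let $\Delta=\max a_{ij}-\min a_{ij}$, virtual tasks included.

**Theorem 1:** On a feasible instance, every fair and retentive run terminates, after at most $n_r+n_rn^2(1+\Delta/\varepsilon)$ bidding iterations.

*Proof:* A winning robot never drops its task or lowers its bid, so every task with $p_j>0$ has exactly one winning standing bid. The left side of (4) is therefore the sum of the losing standing bids. Since $A-A^*\le n\Delta$, each of these bids lies between $\varepsilon$ and $n(\Delta+\varepsilon)$.

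Each iteration of $r_i$ after its first is caused by a losing bid $b_{ij}$ on a task that $r_i$ no longer holds. Charge the iteration to the pair $(i,j)$. All later bids of $r_i$ on $j$ are at least $b_{ij}+\varepsilon$. Hence each of the $n_rn$ pairs is charged at most $n(1+\Delta/\varepsilon)$ times, which gives the bound.

After the last iteration, the largest records reach every robot. A robot with a losing bid would then bid again, so all standing bids win. ■

**Lemma 3:** Under the rebate rule, a robot never discards a task that it holds. Hence every run is retentive, and every fair run terminates.

*Proof:* Let $J_i$ and $\lambda$ come from the robot's previous iteration, and let $v$ be its new values. By (2) and (3), $v_l\le\lambda_{d_l}$ for every task $l$, with equality if $l$ is held.

Suppose that stage $k$ discards a held task $j$ and keeps a set $K$ of $c_k$ tasks. Let $m$ be the number of indices $h$ with $\lambda_h>\lambda_{d_j}$. Then $m<d_j\le k$, and $|J_i\cap T_m|=c_m$ by Lemma 1(b) (trivially so if $m=0$).

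A task in $K\setminus T_m$ has value at most $\lambda_{d_j}=v_j$ and was preferred to $j$, so it is held. There are at least $c_k-c_m$ such tasks, because at most $c_m$ tasks survive stage $m$. Together with $j$ and $J_i\cap T_m$, they give at least $c_k+1$ tasks in $J_i\cap T_k$, contradicting (1). ■

Finally we obtain the main theorem of [1]. It needs neither fairness nor retention, so it covers the printed rule without amendment.

**Theorem 2:** On a feasible instance, whenever the auction terminates, the sets $J_i$ form a feasible assignment with payoff
$$A\ \ge\ A^*-\varepsilon\sum_{i=1}^{n_r}N_i .$$

*Proof:* By soundness, the bundles $J_i$ partition the tasks. Every standing bid wins, so $b_{ij}=p_j$ for $j\in J_i$. The left side of (4) is therefore zero. ■

## V. A NUMERICAL EXAMPLE

We show that a fair run of the printed rule need not terminate. Take five tasks without deadlines, four robots with budgets $1,1,1,2$, and $\varepsilon=2$. The payoffs are
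$$(a_{ij})=\begin{pmatrix}9&6&4&2&0\\6&9&4&2&0\\6&6&7&2&0\\6&6&4&2&0\end{pmatrix}.$$
The network is complete, there are no delays, and the robots take turns in the cyclic order $r_1,r_2,r_3,r_4$.

Let $x_j=a_{4j}-p_j$ be the values seen by $r_4$. For $i\le3$, robot $r_i$ sees the same values with $3$ added on task $i$. In their first turns, $r_1,r_2,r_3$ bid $5,7,7$ on tasks $1,2,3$ respectively. The run continues as follows.

| Event | $x$ after the event |
|---|---|
| $r_1,r_2,r_3$ have taken tasks $1,2,3$ | $(1,-1,-3,2,0)$ |
| $r_4$ bids $8$ on task $1$ and $4$ on task $4$ | $(-2,-1,-3,-2,0)$ |
| $r_1$ bids $11$ on task $1$ | $(-5,-1,-3,-2,0)$ |

In both the first and the last row, $r_1,r_2,r_3$ hold tasks $1,2,3$, and $r_4$ is the next to bid. In the last row,
$$(x_2,x_3,x_1,x_5,x_4)=(1,-1,-3,2,0)-(2,2,2,2,2).$$
So the first row has returned, up to a common shift of the values, a rotation of tasks $1,2,3$ together with their robots, and an exchange of tasks $4$ and $5$.

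Under the printed rule, selections and price increments depend only on differences of values. Only one of $r_1,r_2,r_3$ bids between two turns of $r_4$, so their order is immaterial. The two steps therefore repeat forever, and no selection is decided by a tie. In each iteration after its first, $r_4$ drops task $4$ or task $5$ while winning it.

Thus the termination claim of [1, Theorem 1] fails for the printed rule. It holds under the retention property that its proof uses, and Lemma 3 supplies that property.

## VI. SUMMARY

For feasible instances with unit-duration tasks, we proved the $\varepsilon\sum_iN_i$ guarantee of [1] using only the thresholds that the robots already compute. The same inequality (4) bounds the number of bidding iterations in fair, retentive runs. The printed rule need not be retentive, but it becomes so when held tasks receive a rebate of $\varepsilon$ and priority in ties.

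*Future work:* The proof of Theorem 1 bounds each losing bid by the sum of all of them. A more careful use of (4) may give a smaller iteration bound.
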